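# Amplitude Constrained Nondegraded Gaussian Wiretap Channel: The Gain of Channel Prefixing Is Unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an average-power constraint, the secrecy-capacity of every vector Gaussian wiretap channel, degraded or not, equals Wyner's expression $C_w=\max I(\mathbf X;\mathbf Y_1)-I(\mathbf X;\mathbf Y_2)$. Channel prefixing (artificial noise) therefore brings no gain. This paper shows that under per-antenna amplitude constraints the equality can fail by an unbounded factor. For every large $n$, a channel with $n$ transmit antennas is constructed for which $C_w\le 1$, while the secrecy-capacity is at least of order $\log n/\log\log n$. This is nearly the worst case, since the ratio never exceeds $16\log(4n)$. Under a constraint on the Euclidean norm of the input the ratio is at most $16$, but it already exceeds one for some channels with two transmit antennas and single-antenna receivers. For the Euclidean constraint, the exact secrecy-capacity at sufficiently low amplitude is also found, provided that the difference of the two channel Gram matrices has a positive and simple largest eigenvalue.

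## I. Introduction

Let a transmitter with $n$ antennas be heard by a legitimate receiver and by an eavesdropper, whose outputs are respectively
$$
\mathbf Y_1=\mathsf H_1\mathbf X+\mathbf N_1,\qquad \mathbf Y_2=\mathsf H_2\mathbf X+\mathbf N_2 .
$$
The real matrices $\mathsf H_i$ are fixed and known to all parties, and each $\mathbf N_i$ is standard Gaussian and independent of $\mathbf X$. The input lies either in the ball $\mathcal B_0(\mathsf R)=\{\mathbf x:\|\mathbf x\|\le\mathsf R\}$ or in the cube $[-\mathsf R,\mathsf R]^n$, which models a separate amplitude limit on each antenna. By [1], the secrecy-capacity is
$$
C_s=\sup_{U\to\mathbf X\to(\mathbf Y_1,\mathbf Y_2)} I(U;\mathbf Y_1)-I(U;\mathbf Y_2). \tag{1}
$$
The random map from $U$ to $\mathbf X$ is called a *prefix channel*. It is the general form of artificial noise. The choice $U=\mathbf X$ gives Wyner's expression [2],
$$
C_w=\max_{P_{\mathbf X}}J(P_{\mathbf X}),\qquad J(P_{\mathbf X})=I(\mathbf X;\mathbf Y_1)-I(\mathbf X;\mathbf Y_2). \tag{2}
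$$

For degraded channels, $C_s=C_w$. The central theorem on multi-antenna wiretap channels [3]–[5] implies that, under an average-power constraint, $C_s=C_w$ for *all* pairs $(\mathsf H_1,\mathsf H_2)$. We ask whether this remains true under an amplitude constraint and, if not, how far apart the two quantities can be. The answer decides which optimization problem a theory of optimal inputs for nondegraded channels has to solve.

### A. Literature Review

The study of optimal inputs under amplitude constraints has concentrated on degraded channels. The optimal input is discrete in the scalar case [6] and lies on finitely many spheres in the isotropic vector case [7]. Favano, Barletta and Dytso [8] determined when a single sphere is optimal, subject to a sign-change conjecture that was later proved in [9]. They proposed the nondegraded channel as a direction for future work, and that proposal is our starting point.

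Nondegraded amplitude constrained channels are a basic model in visible light communication. Achievable rates have been derived by beamforming [10], by adding artificial noise [11] in the manner of [12], and by setting $U=\mathbf X$ and choosing a tractable input [13]. Comparisons between particular schemes cannot show that prefixing is necessary, since that requires an upper bound on $J$ over all inputs. Prefixing is known to be necessary for some discrete channels [14]. To our knowledge, no Gaussian wiretap channel with fixed known matrices and a ball or cube constraint had been shown to satisfy $C_s>C_w$.

Several ideas in the proofs come from elsewhere. Random transmissions are used to defeat an energy detector in covert communication [15]. Our tree of flows is the sequence form of an extensive game [16]. Posterior replicas combined with Gaussian integration by parts are standard in high-dimensional inference [17]. Lemma 1 is in the spirit of results on random $\pm1$ polytopes [18]. The proof of Theorem 2 adapts Gaussian rounding [19]. The proof of Theorem 3 uses the Modica–Mortola device [20] and an analogue of the shift construction in [14]. The proof of Theorem 4 uses channel enhancement [5].

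### B. Contributions and Paper Outline

Section II collects the tools, and Section III states the results.

- Theorem 1, the main result, gives channels on the cube with $C_w\le1$ and $C_s$ at least of order $\log n/\log\log n$.
- Theorem 2 shows that $C_s\le16\log(4n)\,C_w$ on the cube and $C_s\le16\,C_w$ on the ball.
- Theorem 3 gives channels on the two-dimensional ball with $C_s>C_w$.
- Theorem 4 gives $C_s$ on sufficiently small balls, under an eigenvalue condition.

Sections IV–VII prove Theorems 1–4, and Section VIII concludes. Two technical lemmas are proved in the appendices.

### C. Notation

Logarithms are natural. Relative entropy is denoted by $\mathsf D$, and the standard Gaussian distribution function by $\Phi$. The letters $N$ and $\mathbf N$ denote standard Gaussian variables and vectors. A symmetric matrix is written $\mathsf M=\mathsf M_+-\mathsf M_-$ in terms of its positive and negative parts. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $[b]=\{1,\dots,b\}$.

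## II. Preliminaries

### A. Estimation Theoretic Representation

The rates (1) and (2) depend on the channel only through the Gram matrices $\mathsf A_i=\mathsf H_i^{\mathsf T}\mathsf H_i$. In particular, correlation between $\mathbf N_1$ and $\mathbf N_2$ is immaterial. The channel is degraded if $\mathsf A_1\succeq\mathsf A_2$.

Let $\mathsf E_\tau$ be the error covariance of the conditional mean of $\mathbf X$ given
$$
\big(\sqrt\tau\,\mathsf H_1\mathbf X+\mathbf N_1,\ \sqrt{1-\tau}\,\mathsf H_2\mathbf X+\mathbf N_2\big),
$$
with independent noises. Any Gaussian observation with Gram matrix $\tau\mathsf A_1+(1-\tau)\mathsf A_2$ gives the same $\mathsf E_\tau$. The I-MMSE relationship [21], applied to each component conditionally on the other, gives
$$
J(P_{\mathbf X})=\frac12\int_0^1\operatorname{tr}\big[(\mathsf A_1-\mathsf A_2)\mathsf E_\tau\big]\,\mathrm d\tau. \tag{3}
$$
Since $I(U;\mathbf Y_i)=I(\mathbf X;\mathbf Y_i)-I(\mathbf X;\mathbf Y_i|U)$, this also shows that the objectives in (1) and (2) are continuous in $(\mathsf A_1,\mathsf A_2)$, uniformly over inputs on a compact set. We also use the standard facts that $J$ is invariant under translations of the input and weakly continuous on the distributions on a compact set.

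For $V$ uniform on $\{\pm1\}$, let $\iota(\gamma)=I(V;\sqrt\gamma V+N)$. Then [21]
$$
2\iota'(\gamma)=1-\mathbb E\tanh(\gamma+\sqrt\gamma N)\in[1-\gamma,1], \tag{4}
$$
where the bounds hold because $\tanh$ is odd, increasing and $1$-Lipschitz.

### B. The Gaussian Upper Bound

If $\mathbf X$ is bounded, then for every $U\to\mathbf X\to(\mathbf Y_1,\mathbf Y_2)$,
$$
I(U;\mathbf Y_1)-I(U;\mathbf Y_2)\le\max_{0\preceq\mathsf Q\preceq\mathbb E[\mathbf X\mathbf X^{\mathsf T}]}\ \frac12\log\frac{\det(\mathbf I+\mathsf A_1\mathsf Q)}{\det(\mathbf I+\mathsf A_2\mathsf Q)}. \tag{5}
$$
This follows from [5, Theorem 2] when $\mathsf A_1$, $\mathsf A_2$ and $\mathbb E[\mathbf X\mathbf X^{\mathsf T}]$ are invertible, and by continuity in general.

## III. Main Results

### A. The Gain of Prefixing

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ such that, for every $n\ge n_0$, some channel with input constraint $\mathbf X\in[-1,1]^n$ satisfies*
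$$
C_w\le1\qquad\text{and}\qquad C_s\ge c\,\frac{\log n}{\log\log n}.
$$

**Theorem 2.** *For every channel and every $\mathsf R>0$, we have $C_s\le16\log(4n)\,C_w$ on $[-\mathsf R,\mathsf R]^n$, and $C_s\le16\,C_w$ on $\mathcal B_0(\mathsf R)$.*

Hence the largest ratio $C_s/C_w$ with $n$ individually constrained antennas is $(\log n)^{1-o(1)}$. The channels of Theorem 1 are specially constructed, and we make no claim about typical channels or practical values of $n$.

*Remark 1.* Applying (2) to blocks of symbols does not help. For a product of $K$ channels with a product constraint, telescoping gives
$$
I(\mathbf X^K;\mathbf Y_1^K)-I(\mathbf X^K;\mathbf Y_2^K)=\sum_{i=1}^K\big[I(\mathbf X_i;\mathbf Y_{1,i}|O_i)-I(\mathbf X_i;\mathbf Y_{2,i}|O_i)\big],
$$
where $O_i=(\mathbf Y_1^{i-1},\mathbf Y_{2,i+1}^K)$. Thus $C_w$ is additive. Parallel copies of one channel from Theorem 1 therefore exceed any prescribed ratio while $C_s$ grows linearly in the number of antennas.

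### B. Two Transmit Antennas

On the ball the gain is bounded, but it can be present. It appears when a degraded scalar channel is perturbed by a slight misalignment of the receivers.

**Theorem 3.** *Fix $0<\sigma_1<\sigma_2$. Let $Y_i=\mathbf h_i^{\mathsf T}\mathbf X+\sigma_iN_i$ with $\mathbf X\in\mathcal B_0(\mathsf R)\subset\mathbb R^2$, where $\mathbf h_1,\mathbf h_2$ are unit vectors with $\|\mathbf h_1-\mathbf h_2\|=a/\mathsf R$. There is $a_0=a_0(\sigma_1,\sigma_2)>0$ such that, for every fixed $a\in(0,a_0)$,*
$$
\liminf_{\mathsf R\to\infty}\,(C_s-C_w)>0.
$$

### C. The Low Amplitude Regime

If $\mathsf A_1\preceq\mathsf A_2$, then $C_s=0$. For generic channels outside this case, there is a counterpart of the low amplitude regime of [8].

**Theorem 4.** *Suppose that the largest eigenvalue of $\mathsf A_1-\mathsf A_2$ is positive and simple. There is $\bar{\mathsf R}>0$, depending on the channel, such that on $\mathcal B_0(\mathsf R)$ with $\mathsf R\le\bar{\mathsf R}$,*
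$$
C_s=C_w=\max_{\|\mathbf x\|=\mathsf R}\ \iota(\|\mathsf H_1\mathbf x\|^2)-\iota(\|\mathsf H_2\mathbf x\|^2). \tag{6}
$$
*The input uniform on $\{\pm\mathbf x_\star\}$ is optimal, where $\mathbf x_\star$ attains the maximum.*

## IV. Proof of Theorem 1

The input consists of $L$ layers of symbols. Each layer carries a constant secrecy rate, unless it is revealed by an output that both receivers share. The constraint ties the symbols of a layer to the location of the energy in the next layer, so the shared output reveals all but a bounded amount of the signal.

The transmitter can hide the energy pattern by filling the idle positions with dummy symbols. The eavesdropper hears these better than the legitimate receiver, so (2) charges for them in full. In (1) they can be left out of $U$, and then they cost little.

We first build the channel on a polytope and then transfer it to the cube.

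### A. The Constraint Set and the Channel

Let $L\ge2$ and $\Omega=\{\pm\}^L$. For $\mathbf z\in\mathbb R^\Omega$ and a word $w$ over $\{\pm\}$ of length $0,\dots,L$, let $z(w)=\sum_{\omega\succeq w}z_\omega$, where $\omega\succeq w$ means that $\omega$ begins with $w$. Define the symmetric convex body
$$
\mathcal D=\Big\{\mathbf z'+\mathbf z'':\ \|\mathbf z'\|_1\le1,\ \sum_w z''(w)^2\le1\Big\}.
$$

**Lemma 1.** *There is a set $\mathcal F\subset\{\pm1\}^\Omega$ with $\log|\mathcal F|\lesssim L$ such that $\max_{\mathbf f\in\mathcal F}|\mathbf f^{\mathsf T}\mathbf z|\le1$ implies $\mathbf z\in8\mathcal D$.*

*Proof.* See Appendix A. ∎

Let $b=L^7$. A *state* of depth $|u|=j\in\{0,\dots,L\}$ is a sequence $u=(t_1,\omega_1,\dots,t_j,\omega_j)$ with $t_i\in[b]$ and $\omega_i\in\{\pm\}$. A state $u$ with $|u|<L$ has $b$ *slots* $k=(u,t)$, $t\in[b]$, of depth $|k|=|u|+1$. A slot $k$ leads to the two states $k+$ and $k-$.

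A *flow* is a real vector $\mathbf y=(y_u)$ such that $y_u=y_{k+}+y_{k-}$ for every slot $k$ of every state $u$. For $\mathbf t\in[b]^L$, define $\mathbf y^{\mathbf t}\in\mathbb R^\Omega$ by $y^{\mathbf t}_\omega=y_{(t_1,\omega_1,\dots,t_L,\omega_L)}$. The flow equations give
$$
y^{\mathbf t}(w)=y_{(t_1,w_1,\dots,t_j,w_j)}\quad\text{for each word $w$ of length $j$.} \tag{7}
$$

The input is a pair $\mathbf X=(\mathbf y,\mathbf v)$, where $\mathbf y$ is a flow and $\mathbf v=(v_k)$ is indexed by the slots. The constraint set is
$$
\mathcal K=\big\{(\mathbf y,\mathbf v):\ |\mathbf f^{\mathsf T}\mathbf y^{\mathbf t}|\le1\ \text{ for all }\mathbf f\in\mathcal F,\ \mathbf t\in[b]^L;\ \ |v_k|\le1\ \text{ for all }k\big\}.
$$
It is bounded by Lemma 1. It is defined by $m\le b^L|\mathcal F|+(2b)^L$ linear functionals, so
$$
\log m\lesssim L\log L. \tag{8}
$$

Put $x_k=y_{k+}-y_{k-}$ and $s_k=x_k+v_k$. In this section these lowercase letters are also used for random quantities. For parameters $\theta\in(0,1]$ and $\kappa\ge1$, define
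$$
T_k=\theta s_k+N_k,\qquad Z_{1,k}=\sqrt{b^{-|k|}/\kappa}\;x_k+N_{1,k},\qquad Z_{2,k}=\sqrt{b^{-|k|}}\;v_k+N_{2,k},
$$
with independent noises. The outputs are $\mathbf Y_i=(\mathbf T,\mathbf Z_i)$.

For a vector $\mathbf x$ indexed by slots, $\mathbf x_u\in\mathbb R^b$ denotes its block on the slots of $u$. **Norms and inner products of blocks are normalized by $b$**, so that $\|\mathbf x_u\|^2=\frac1b\sum_t x_{(u,t)}^2$. We also write
$$
\sum\nolimits^*_u\xi_u=\sum_{u:\,|u|<L}b^{-|u|}\xi_u .
$$

The next lemma says that a feasible flow rarely splits.

**Lemma 2.** *Let $(\mathbf y,\mathbf v)\in2\mathcal K$ and $d_k=\min\{|y_{k+}|,|y_{k-}|\}$. Then:*

(a) $\big|\|\mathbf x_u\|-|y_u|\big|\le2\|\mathbf d_u\|$ *for* $|u|<L$;

(b) $\max_u|y_u|\lesssim1$ *and* $\sum_{|u|=L}b^{-L}y_u^2\lesssim1$;

(c) $\sum^*_u\|\mathbf d_u\|^2\lesssim1$;

(d) $\sum^*_u\min\{\|\mathbf x_u\|^2,L^{-2}\}\lesssim1$.

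*Proof.* See Appendix B. ∎

### B. An Achievable Rate with Prefixing

**Lemma 3.** *If $\theta^2=1/(8\kappa)$ and $b\ge16\kappa$, then $C_s\ge L/(4\kappa)$ on $\mathcal K$.*

*Proof.* Draw the $s_k$ independently and uniformly from $\{\pm1\}$. Call the empty state *active*. All slots of an active state are active, and an active slot $k$ makes the state $(k,s_k)$ active. There are exactly $b^j$ active slots of depth $j$. Whether a slot is active depends only on symbols of smaller depth.

Let $y_u$ be the indicator that $u$ is active. Then $\mathbf y$ is a flow, each $\mathbf y^{\mathbf t}$ is a coordinate vector, and $x_k=s_k1\{k\text{ active}\}$. Set $v_k=s_k1\{k\text{ inactive}\}$. Then $(\mathbf y,\mathbf v)\in\mathcal K$ and $x_k+v_k=s_k$. With $U=\mathbf x$, the rate in (1) equals
$$
I(U;\mathbf Z_1|\mathbf T)-I(U;\mathbf Z_2|\mathbf T).
$$

Let a superscript $(j)$ denote the slots of depth $j$. We have
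$$
\begin{aligned}
I(U;\mathbf Z_1|\mathbf T)&\ge\sum_{j=1}^L I\big(\mathbf x^{(j)};\mathbf Z_1^{(j)}\,\big|\,\mathbf x^{(1)},\dots,\mathbf x^{(j-1)},\mathbf T\big)\\
&=\sum_{j=1}^L b^j\big[\iota(\theta^2+b^{-j}/\kappa)-\iota(\theta^2)\big]\ \ge\ \frac L{2\kappa}\Big(1-\theta^2-\frac1b\Big),
\end{aligned}\tag{9}
$$
where the first step follows from the chain rule; the second holds because the earlier layers identify the active slots of depth $j$; and the last follows from (4).

Next, let $Q_k$ be the conditional law of $\sqrt\beta s_k+N$ given $T_k$, where $\beta=b^{-|k|}$. Its density with respect to $\mathcal N(0,1)$ is $e^{-\beta/2}\cosh(\theta T_k+\sqrt\beta z)/\cosh(\theta T_k)$. Since $(\log\cosh)''=1-\tanh^2$, the heat equation gives
$$
\mathbb E\,\mathsf D(\mathcal N(0,1)\|Q_k)=\frac12\int_0^\beta\mathbb E\tanh^2(\theta T_k+\sqrt rN)\,\mathrm dr\le\frac\beta2(2\theta^2+\beta).
$$

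Fixing $U$ fixes the active symbols and imposes nothing on the others. Hence, given $(U,\mathbf T)$, the $Z_{2,k}$ are independent, with law $\mathcal N(0,1)$ on active slots and $Q_k$ on inactive slots. Moreover, the activity of $k$ is independent of $T_k$. Using $\prod_kQ_k$ as a reference law, we obtain
$$
I(U;\mathbf Z_2|\mathbf T)\le\sum_k\mathbb P[k\text{ active}]\;\mathbb E\,\mathsf D(\mathcal N(0,1)\|Q_k)\le\frac L2\Big(2\theta^2+\frac1b\Big). \tag{10}
$$
By (9) and (10), the rate is at least $\frac L{2\kappa}\big(1-\frac18-\frac1{16}-\frac14-\frac1{16}\big)=\frac L{4\kappa}$. ∎

### C. An Upper Bound on Wyner's Expression

For a random input, define the weighted estimation errors
$$
\mathcal E_x=\mathbb E\sum\nolimits_u^*\big\|\mathbf x_u-\mathbb E[\mathbf x_u|\mathbf T]\big\|^2,\qquad 
\mathcal E_v=\mathbb E\sum\nolimits_u^*\big\|\mathbf v_u-\mathbb E[\mathbf v_u|\mathbf T]\big\|^2 .
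$$
These do not involve $\kappa$. The key step is that $\mathbf x$ cannot be hidden from $\mathbf T$ unless $\mathbf v$ is hidden to a comparable extent.

**Lemma 4.** *There is an absolute constant $\kappa_0\ge1$ with the following property. For every $\theta\in(0,1]$ there is $L_0(\theta)$ such that, if $L\ge L_0(\theta)$, every input distribution on $2\mathcal K$ satisfies*
$$
\mathcal E_x\le\kappa_0(1+\mathcal E_v).
$$

*Proof.* Let $\mathbf X'$ be drawn from the posterior of $\mathbf X$ given $\mathbf T$, conditionally independently of $\mathbf X$. Primes refer to $\mathbf X'$. In particular, $\mathbf N'=\mathbf T-\theta\mathbf s'$ is standard Gaussian and independent of $\mathbf X'$. Put $\boldsymbol\Delta=\mathbf v-\mathbf v'$ and
$$
W=1+\mathbb E\sum\nolimits^*_u\|\boldsymbol\Delta_u\|^2=1+2\mathcal E_v,\qquad 
S=W+\mathbb E\sum\nolimits^*_u\|\mathbf x_u-\mathbf x'_u\|^2=W+2\mathcal E_x .
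$$
It suffices to show that $S\lesssim W$.

*Step 1: approximate identities.* Let $\hat{\mathbf s}=\mathbb E[\mathbf s|\mathbf T]$, and define
$$
\mathbf p=\mathbb E[\mathbf s-\hat{\mathbf s}\,|\,\mathbf X,\mathbf X'],\qquad \mathbf p'=\mathbb E[\mathbf s'-\hat{\mathbf s}\,|\,\mathbf X,\mathbf X'],\qquad\rho_u=\|\mathbf p_u\|+\|\mathbf p'_u\| .
$$
Then $\mathbf p-\mathbf p'=\mathbf s-\mathbf s'$. By Jensen's inequality,
$$
\mathbb E\sum\nolimits^*_u\rho_u^2\le2\,\mathbb E\sum\nolimits^*_u\|\mathbf s_u-\mathbf s'_u\|^2\le4S. \tag{11}
$$

Let $\ell(\mathbf X',\mathbf T)$ be the density of the posterior with respect to the prior. Bayes' formula gives $\nabla_{\mathbf T}\log\ell=\theta(\mathbf s'-\hat{\mathbf s})$, which is bounded. Given $(\mathbf X,\mathbf X')$, the density of $\mathbf N$ is proportional to the standard Gaussian density times $\ell(\mathbf X',\theta\mathbf s+\mathbf N)$. Gaussian integration by parts and symmetry therefore give
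$$
\mathbb E[\mathbf N|\mathbf X,\mathbf X']=\theta\mathbf p',\qquad \mathbb E[\mathbf N'|\mathbf X,\mathbf X']=\theta\mathbf p. \tag{12}
$$

Define
$$
\eta_u=|\langle\mathbf x_u,\mathbf p'_u\rangle|+|\langle\mathbf v_u,\mathbf p'_u\rangle|+|\langle\mathbf x'_u,\mathbf p_u\rangle|+|\langle\mathbf v'_u,\mathbf p_u\rangle|+\big|\|\mathbf s_u\|^2-\|\mathbf s'_u\|^2\big| .
$$
We claim that, for $q\ge2$,
$$
(\mathbb E\,\eta_u^q)^{1/q}\lesssim\theta^{-2}q/\sqrt b. \tag{13}
$$
By (12), $\theta\langle\mathbf x_u,\mathbf p'_u\rangle$ is a conditional expectation of $\langle\mathbf x_u,\mathbf N_u\rangle$. Given $\mathbf X$, the latter is centered Gaussian with variance $\|\mathbf x_u\|^2/b\lesssim1/b$, by Lemma 2(b). This bounds the first term of $\eta_u$, and the next three are handled in the same way. For the last term, expanding $\|\mathbf T_u\|^2$ in two ways gives
$$
\theta^2(\|\mathbf s_u\|^2-\|\mathbf s'_u\|^2)=(\|\mathbf N'_u\|^2-1)-(\|\mathbf N_u\|^2-1)+2\theta\langle\mathbf s'_u,\mathbf N'_u\rangle-2\theta\langle\mathbf s_u,\mathbf N_u\rangle .
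$$
Each term on the right has $L^q$ norm $\lesssim q/\sqrt b$, by the standard Gaussian and chi-square moment bounds. This proves (13).

Take $q=2L$ and recall that $b=L^7$. For $L\ge L_0(\theta)$, the left side of (13) is at most $\frac12L^{-2}$. Markov's inequality then gives $\mathbb P[\eta_u>L^{-2}]\le4^{-L}$. Let
$$
\bar\eta_u=\min\{\eta_u,\ \|\mathbf x_u\|^2+\|\mathbf x'_u\|^2\}.
$$
We use Lemma 2(d) when $\eta_u\le L^{-2}$ and Lemma 2(b) otherwise. Since $\sum_u^*1<2^L$,
$$
\mathbb E\sum\nolimits^*_u\bar\eta_u\lesssim1+2^L4^{-L}\lesssim1. \tag{14}
$$
The parameter $\theta$ plays no further role.

*Step 2: two inequalities for each block.* Let $r_u=\min\{\|\mathbf x_u-\mathbf x'_u\|,\|\mathbf x_u+\mathbf x'_u\|\}$. We claim that
$$
(\|\mathbf x_u\|-\|\mathbf x'_u\|)^2\le2\|\boldsymbol\Delta_u\|^2+4\|\boldsymbol\Delta_u\|\rho_u+4\bar\eta_u, \tag{15}
$$
$$
\|\mathbf x_u-\mathbf x'_u\|^2\le\|\boldsymbol\Delta_u\|^2+2r_u\rho_u+4\bar\eta_u. \tag{16}
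$$
Informally, (15) says that $\mathbf T$ reveals the energy of a block, and (16) says that it resolves an overall sign. Both left sides are at most $2(\|\mathbf x_u\|^2+\|\mathbf x'_u\|^2)$, so it suffices to prove them with $\eta_u$ in place of $\bar\eta_u$. We drop the subscript $u$.

Since $\mathbf x=\mathbf s-\mathbf v$ and $\mathbf x'-\boldsymbol\Delta=\mathbf s'-\mathbf v$,
$$
\|\mathbf x\|^2-\|\mathbf x'-\boldsymbol\Delta\|^2=\|\mathbf s\|^2-\|\mathbf s'\|^2-2\langle\boldsymbol\Delta,\mathbf p\rangle-2\langle\mathbf v',\mathbf p\rangle+2\langle\mathbf v,\mathbf p'\rangle .
$$
Because $(\alpha-\beta)^2\le|\alpha^2-\beta^2|$ for $\alpha,\beta\ge0$, we get $(\|\mathbf x\|-\|\mathbf x'-\boldsymbol\Delta\|)^2\le2\|\boldsymbol\Delta\|\rho+2\eta$. The triangle inequality gives (15).

Next, $\mathbf p-\mathbf p'=\mathbf x-\mathbf x'+\boldsymbol\Delta$ implies
$$
\|\mathbf x-\mathbf x'\|^2+\|\mathbf p-\mathbf p'\|^2=\|\boldsymbol\Delta\|^2+2\langle\mathbf x-\mathbf x',\mathbf p-\mathbf p'\rangle .
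$$
The inner product is at most $\|\mathbf x-\mathbf x'\|\rho$. It also equals
$$
\langle\mathbf x+\mathbf x',\mathbf p+\mathbf p'\rangle-2\langle\mathbf x,\mathbf p'\rangle-2\langle\mathbf x',\mathbf p\rangle,
$$
which is at most $\|\mathbf x+\mathbf x'\|\rho+2\eta$. This gives (16).

*Step 3: the energies determine each block up to sign.* Let $g_u=\big||y_u|-|y'_u|\big|$. By Lemma 2(a), for $|u|<L$,
$$
g_u\le\big|\|\mathbf x_u\|-\|\mathbf x'_u\|\big|+2\|\mathbf d_u\|+2\|\mathbf d'_u\| .
$$
Therefore
$$
\mathbb E\sum_{|u|\le L}b^{-|u|}g_u^2\lesssim W+\sqrt{WS}\lesssim\sqrt{WS}, \tag{17}
$$
where depth $L$ is covered by Lemma 2(b), and the other depths by Lemma 2(c), (11), (14), (15) and the Cauchy–Schwarz inequality.

Fix $u$ with $|u|<L$, and choose $\epsilon\in\{\pm1\}$ with $|y_u-\epsilon y'_u|=g_u$. For every slot $k$ of $u$, we have $x_k=y_u-2y_{k-}=2y_{k+}-y_u$, and likewise for $x'_k$. If $d_k=|y_{k-}|$, then $|y'_{k-}|\le d_k+g_{k-}$ and we use the first expression. Otherwise we use the second. In both cases,
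$$
|x_k-\epsilon x'_k|\le g_u+4d_k+2g_{k+}+2g_{k-} .
$$
The sign $\epsilon$ is the same for all slots of $u$. Squaring and summing, and using (17) and Lemma 2(c), we obtain
$$
\mathbb E\sum\nolimits^*_u r_u^2\lesssim\sqrt{WS}. \tag{18}
$$

*Step 4: conclusion.* Sum (16), and apply (11), (14), (18) and the Cauchy–Schwarz inequality:
$$
S\lesssim W+(WS)^{1/4}S^{1/2}\lesssim W^{1/4}S^{3/4}.
$$
Since $S$ is finite, $S\lesssim W$. ∎

Now fix $\kappa=\kappa_0$ and $\theta^2=1/(8\kappa_0)$, and take $L$ large enough for Lemmas 3 and 4. The observation defining $\mathsf E_\tau$ in (3) is equivalent to a pair $(\mathbf T,\mathbf O_\tau)$, where $\mathbf O_\tau$ consists of attenuated versions of $\mathbf Z_1$ and $\mathbf Z_2$. The noise in $\mathbf T$ is independent of $(\mathbf X,\mathbf O_\tau)$. Hence the integrand in (3) is the average over $\mathbf O_\tau$ of $\mathcal E_x/\kappa-\mathcal E_v$, computed for the prior $P_{\mathbf X|\mathbf O_\tau}$. Lemma 4 bounds this by $1$, so
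$$
J(P)\le\tfrac12\qquad\text{for every distribution $P$ on }2\mathcal K. \tag{19}
$$

### D. Transfer to the Cube

Let $n\ge m$. List the $m$ functionals defining $\mathcal K$ and append $n-m$ zeros. This linear map into $\mathbb R^n$ is injective because $\mathcal K$ is bounded. It identifies $\mathcal K$ with $\mathcal V\cap[-1,1]^n$, where $\mathcal V$ is its range.

Extend the channel to $\mathbb R^n$ by first projecting orthogonally onto $\mathcal V$, and keep the notation $J$ for the extended channel. Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$. For a distribution $P$ on the cube, put $\nu(P)=\operatorname{tr}\operatorname{Cov}_P(\Pi\mathbf X)$.

If $\nu(P)=0$, subtracting a point of the support moves $P$ into $\mathcal V\cap[-2,2]^n=2\mathcal K$, so $J(P)\le\frac12$ by (19). The continuous function $\nu$ is therefore bounded away from zero on the compact set $\{P:J(P)\ge\frac34\}$. As $J$ is bounded, there is $\mu>0$ such that
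$$
J(P)\le\tfrac34+\mu\,\nu(P)\qquad\text{for every $P$ on }[-1,1]^n .
$$

Give both receivers the further output $\mathbf Y_0=\lambda\Pi\mathbf X+\mathbf N_0$, with $\lambda^2=4\mu n$. For the new channel, the objective in (2) equals
$$
\mathbb E\,J(P_{\mathbf X|\mathbf Y_0})\le\tfrac34+\mu\,\mathbb E\big\|\Pi\mathbf X-\mathbb E[\Pi\mathbf X|\mathbf Y_0]\big\|^2\le\tfrac34+\frac{\mu n}{\lambda^2}=1 ,
$$
where the second inequality uses the estimator $\mathbf Y_0/\lambda$. Thus $C_w\le1$.

The scheme of Lemma 3 has $\Pi\mathbf X=\mathbf 0$, so it still achieves $L/(4\kappa_0)$. By (8), for large $n$ we can take $L$ of order $\log n/\log\log n$. This proves Theorem 1. ∎

## V. Proof of Theorem 2

Fix a feasible pair $(U,\mathbf X)$. Let $\mathsf Q$ attain the maximum in (5), and call that maximum $C_G$. Put $\mathsf B_i=\mathsf Q^{1/2}\mathsf A_i\mathsf Q^{1/2}$ and $\mathsf B(\tau)=\tau\mathsf B_1+(1-\tau)\mathsf B_2$, so that
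$$
C_G=\frac12\int_0^1\operatorname{tr}\big[(\mathsf B_1-\mathsf B_2)(\mathbf I+\mathsf B(\tau))^{-1}\big]\,\mathrm d\tau. \tag{20}
$$
For a unit vector $\mathbf z$ and $\varepsilon\in[0,1]$, the matrix $\mathsf Q^{1/2}(\mathbf I-\varepsilon\mathbf z\mathbf z^{\mathsf T})\mathsf Q^{1/2}$ is feasible in (5). Differentiating at $\varepsilon=0$ gives $(\mathbf I+\mathsf B_1)^{-1}\preceq(\mathbf I+\mathsf B_2)^{-1}$. Hence $\mathsf B_1\succeq\mathsf B_2$.

For the ball, $\operatorname{tr}\mathsf Q\le\mathsf R^2$, and we set $\lambda^2=1/2$. For the cube, $\mathsf Q_{ii}\le\mathsf R^2$, and we set $\lambda^2=1/(2\log(4n))$. Let $\mathbf W$ be standard Gaussian. Then $\lambda\mathsf Q^{1/2}\mathbf W$ is feasible with probability at least $1/2$, by Markov's inequality in the first case and a union bound in the second. As the input, use $\lambda\mathsf Q^{1/2}\mathbf W$ conditioned on being feasible.

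Consider any estimator of $\mathbf z^{\mathsf T}\mathbf W$ from the observation in (3). Without the conditioning, the posterior of $\mathbf z^{\mathsf T}\mathbf W$ is Gaussian with variance
$$
\varsigma^2=\mathbf z^{\mathsf T}(\mathbf I+\lambda^2\mathsf B(\tau))^{-1}\mathbf z\ge\mathbf z^{\mathsf T}(\mathbf I+\mathsf B(\tau))^{-1}\mathbf z .
$$
The estimation error then has density at most $1/(\varsigma\sqrt{2\pi})$, and the conditioning at most doubles this bound. A variable with density at most $H$ has second moment at least $1/(12H^2)$. So the mean square error is at least $\pi\varsigma^2/24\ge\varsigma^2/8$.

The error covariance of the conditioned $\mathbf W$ therefore dominates $\frac18(\mathbf I+\mathsf B(\tau))^{-1}$. Since $\mathsf B_1\succeq\mathsf B_2$, comparing (3) with (20) gives $C_w\ge\lambda^2C_G/8$. Taking the supremum over $(U,\mathbf X)$ proves both bounds. ∎

## VI. Proof of Theorem 3

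After rescaling, assume that $\sigma_2^2-\sigma_1^2=1$. Write $X_i=\mathbf h_i^{\mathsf T}\mathbf X$ and $S=X_1-X_2$. Every feasible input has $|S|\le a$.

### A. An Achievable Rate with Prefixing

Let $U$ be uniform on $[-\sqrt{\mathsf R},\sqrt{\mathsf R}]$, let $V$ be an independent uniform sign, and let $a'=a(1-\mathsf R^{-1/2})$. Define $\mathbf X$ by
$$
X_i=U+\sigma_i^2a'V,\qquad i=1,2 .
$$
Since $\mathbf h_1+\mathbf h_2$ and $\mathbf h_1-\mathbf h_2$ are orthogonal,
$$
\|\mathbf X\|^2=\frac{(X_1+X_2)^2}{\|\mathbf h_1+\mathbf h_2\|^2}+\frac{S^2}{\|\mathbf h_1-\mathbf h_2\|^2}=O(\mathsf R)+(\mathsf R-\sqrt{\mathsf R})^2\le\mathsf R^2
$$
for large $\mathsf R$. Each $Y_i$ is a widening uniform variable plus independent noise of bounded variance, so $h(Y_i)=h(U)+o(1)$. Also, $h(Y_i|U)=\frac12\log(2\pi e\sigma_i^2)+\iota(\sigma_i^2a'^2)$. By (4),
$$
\liminf_{\mathsf R\to\infty}C_s\ge\log\frac{\sigma_2}{\sigma_1}+\iota(\sigma_2^2a^2)-\iota(\sigma_1^2a^2)\ge\log\frac{\sigma_2}{\sigma_1}+\frac{a^2}2-\frac{\sigma_2^2a^4}2. \tag{21}
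$$

### B. An Upper Bound on Wyner's Expression

Fix any feasible input. For $\tau\in[0,1]$, let
$$
Y=X_2+\tau S+\sigma N,\qquad\sigma^2=\sigma_2^2-\tau .
$$
This interpolates from $Y_2$ to $Y_1$. Let $f$ be the density of $Y$, and put $\rho=-f'/f$ and $m(y)=\mathbb E[S|Y=y]$. Inside expectations, $\rho$ and $m$ are evaluated at $Y$. Since $\partial_\tau f=-(mf)'-\frac12f''$, integration by parts gives
$$
\frac{\mathrm d}{\mathrm d\tau}h(Y)=\mathbb E[m\rho]-\frac12\mathbb E[\rho^2]=\frac{a^2-\delta}2,\qquad 
\delta=\mathbb E[a^2-m^2]+\mathbb E[(\rho-m)^2]. \tag{22}
$$
Both terms of $\delta$ are nonnegative. We show that they cannot both be very small.

Suppose that $\delta\le a^2/9$, and let $G(m)=a^2m-m^3/3$. For $|m|\le a$, we have $|G(m)|\le\frac23a^3$ and $mG(m)\ge\frac23a^2m^2$. Integration by parts and the Cauchy–Schwarz inequality give
$$
\mathbb E[(a^2-m^2)m']=\mathbb E[\rho\,G(m)]\ge\tfrac23a^2(a^2-\delta)-\tfrac23a^3\sqrt\delta\ge\tfrac13a^4. \tag{23}
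$$
On the other hand, $m'(y)=-\operatorname{Cov}(S,N|Y=y)/\sigma$ and $\operatorname{Var}(S|Y)\le a^2-m^2$. Therefore
$$
\mathbb E[(a^2-m^2)m']\le\frac1{\sigma_1}\mathbb E\Big[(a^2-m^2)^{3/2}\,\mathbb E[N^2|Y]^{1/2}\Big]\le\frac{3^{1/4}}{\sigma_1}(a^2\delta)^{3/4}, \tag{24}
$$
where the last step follows from Hölder's inequality, $\mathbb E[N^4]=3$, and $\mathbb E[(a^2-m^2)^2]\le a^2\delta$.

Together, (23) and (24) give $\delta\ge3^{-5/3}\sigma_1^{4/3}a^{10/3}$. In all cases, then, $\delta\ge\frac19\min\{a^2,\sigma_1^{4/3}a^{10/3}\}$. Integrating (22), we obtain for every $\mathsf R$
$$
C_w\le\log\frac{\sigma_2}{\sigma_1}+\frac{a^2}2-\frac1{18}\min\{a^2,\sigma_1^{4/3}a^{10/3}\}.
$$
For small $a$ this is strictly below the right side of (21), because $10/3<4$. ∎

## VII. Proof of Theorem 4

Let $\mathsf M=\mathsf A_1-\mathsf A_2$, with top unit eigenvector $\mathbf e$. Let $\Psi$ be the objective in (6), and write a maximizer as $\mathbf x_\star=\mathsf R\mathbf z_\star$. By (4), $\Psi(\mathsf R\mathbf z)=\frac12\mathsf R^2\mathbf z^{\mathsf T}\mathsf M\mathbf z+O(\mathsf R^4)$ on the unit sphere. After a choice of sign, $\mathbf z_\star\to\mathbf e$ as $\mathsf R\to0$. Define
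$$
\mathsf M'=\mathsf M-\frac{\mathsf M\mathbf z_\star\mathbf z_\star^{\mathsf T}\mathsf M}{\mathbf z_\star^{\mathsf T}\mathsf M\mathbf z_\star},\qquad\widetilde{\mathsf A}_1=\mathsf A_1+\mathsf M'_- .
$$
Then $\widetilde{\mathsf A}_1\succeq\mathsf A_1$ and $\widetilde{\mathsf A}_1-\mathsf A_2=(\mathsf M-\mathsf M')+\mathsf M'_+\succeq0$. The latter matrix tends to $\mathsf M_+$. Since $\mathsf M'\mathbf z_\star=\mathbf 0$, we also have $\widetilde{\mathsf A}_1\mathbf x_\star=\mathsf A_1\mathbf x_\star$.

Replace $\mathbf Y_1$ by an output $\widetilde{\mathbf Y}_1$ with Gram matrix $\widetilde{\mathsf A}_1$. This cannot decrease $C_s$, and it makes the channel degraded. Let $Q_1,Q_2$ be the output laws of the new channel for the input uniform on $\{\pm\mathbf x_\star\}$. Define the secrecy-density
$$
\Xi(\mathbf x)=\mathsf D(P_{\widetilde{\mathbf Y}_1|\mathbf X=\mathbf x}\|Q_1)-\mathsf D(P_{\mathbf Y_2|\mathbf X=\mathbf x}\|Q_2).
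$$
For every input, data processing gives
$$
I(\mathbf X;\widetilde{\mathbf Y}_1)-I(\mathbf X;\mathbf Y_2)=\mathbb E\,\Xi(\mathbf X)-\mathsf D(P_{\widetilde{\mathbf Y}_1}\|Q_1)+\mathsf D(P_{\mathbf Y_2}\|Q_2)\le\mathbb E\,\Xi(\mathbf X).
$$
Hence $C_s\le\max_{\mathcal B_0(\mathsf R)}\Xi$. By symmetry, $\Xi(\mathbf x_\star)=\Psi(\mathbf x_\star)\le C_w$. It remains to show that $\mathbf x_\star$ maximizes $\Xi$.

Let $\gamma_i=\mathbf x_\star^{\mathsf T}\mathsf A_i\mathbf x_\star$ and $\ell_i(r)=\mathbb E\log\cosh(r+\sqrt{\gamma_i}N)$. Direct computation gives
$$
\Xi(\mathbf x)=\tfrac12\mathbf x^{\mathsf T}(\widetilde{\mathsf A}_1-\mathsf A_2)\mathbf x-\ell_1(\mathbf x_\star^{\mathsf T}\mathsf A_1\mathbf x)+\ell_2(\mathbf x_\star^{\mathsf T}\mathsf A_2\mathbf x)+\tfrac12(\gamma_1-\gamma_2).
$$
By (4), $\nabla\Xi(\mathbf x_\star)=\nabla\Psi(\mathbf x_\star)$. So $\mathbf x_\star$ is a critical point of $\Xi$ on the sphere of radius $\mathsf R$.

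Each $\ell_i$ is even, with $0\le\ell_i''\le1$. Therefore $\mathsf R^{-2}[\Xi(\mathsf R\mathbf z)-\Xi(\mathbf 0)]$ converges to $\frac12\mathbf z^{\mathsf T}\mathsf M_+\mathbf z$ in $C^2$ on the unit ball. The limit is maximal only at $\pm\mathbf e$. At these points its radial derivative is positive, and its Hessian on the sphere is negative definite.

For small $\mathsf R$, the maximizers of $\mathbf z\mapsto\Xi(\mathsf R\mathbf z)$ thus lie on the unit sphere, in fixed neighborhoods of $\pm\mathbf e$ that each contain exactly one critical point. These points are $\pm\mathbf z_\star$, which proves (6). ∎

## VIII. Conclusion

Wyner's expression does not give the secrecy-capacity of all nondegraded Gaussian channels once the amplitude is constrained. On the cube it can fall short by a factor $(\log n)^{1-o(1)}$, and by no more than $O(\log n)$. On the ball it is always within a factor of $16$, and it is exact at low amplitude under the eigenvalue condition of Theorem 4. It can nevertheless be strictly too small with two antennas.

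Several questions remain open. Theorems 1 and 2 leave a gap of order $\log\log n$. Theorem 3 separates $C_s$ from $C_w$ without determining either, and Theorem 4 does not identify the largest admissible $\bar{\mathsf R}$. It would also be interesting to know when the optimal $U$ is discrete.

## Appendix A: Proof of Lemma 1

Every $\mathbf z\in8\mathcal D$ satisfies $\|\mathbf z\|_1\le8(1+2^{L/2})\le M$, where $M=16\cdot2^{L/2}$. Under a probability measure $\mathbb P$, let $\Gamma_w$ be independent $\mathcal N(0,\frac1{L+1})$ variables indexed by the words, and set
$$
f_\omega=\operatorname{sign}\Big(\sum_{w\preceq\omega}\Gamma_w\Big).
$$

Fix $\mathbf z$ on the boundary of $8\mathcal D$. A supporting hyperplane gives $\mathbf g\in\mathbb R^\Omega$ with $\mathbf g^{\mathsf T}\mathbf z=8$ and $\mathbf g^{\mathsf T}\tilde{\mathbf z}\le1$ for all $\tilde{\mathbf z}\in\mathcal D$. Since $\mathcal D$ contains the unit $\ell_1$ ball, $\|\mathbf g\|_\infty\le1$. Since $\mathcal D$ contains the ellipsoid $\{\sum_wz''(w)^2\le1\}$, Hilbert space duality gives numbers $\alpha_w$ with
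$$
g_\omega=\sum_{w\preceq\omega}\alpha_w,\qquad\sum_w\alpha_w^2\le1 .
$$

Let $\psi(r)=\Phi^{-1}(\frac12+\frac r4)$ for $|r|\le1$, extended continuously by constants. It satisfies $\psi(0)=0$ and is $1$-Lipschitz, because $\Phi'(\Phi^{-1}(3/4))>1/4$. Put
$$
\beta_w=\psi\Big(\sum_{w'\preceq w}\alpha_{w'}\Big)-\psi\Big(\sum_{w'\prec w}\alpha_{w'}\Big).
$$
Then $\sum_w\beta_w^2\le1$ and $\sum_{w\preceq\omega}\beta_w=\psi(g_\omega)$.

Let $\mathbb Q$ be obtained from $\mathbb P$ by shifting the mean of each $\Gamma_w$ to $\beta_w$. Then $\mathbb E_{\mathbb Q}f_\omega=2\Phi(\psi(g_\omega))-1=g_\omega/2$, so $\mathbb E_{\mathbb Q}[\mathbf f^{\mathsf T}\mathbf z]=4$. As $\mathbf f^{\mathsf T}\mathbf z\le M$, it follows that $\mathbb Q[\mathbf f^{\mathsf T}\mathbf z>2]\ge2/M$. Moreover,
$$
\mathbb E_{\mathbb P}\big[(\mathrm d\mathbb Q/\mathrm d\mathbb P)^2\big]=e^{(L+1)\sum_w\beta_w^2}\le e^{L+1}.
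$$
By the Cauchy–Schwarz inequality,
$$
\mathbb P[\mathbf f^{\mathsf T}\mathbf z>2]\ge p:=4M^{-2}e^{-L-1}.
$$

The boundary of $8\mathcal D$ contains a $1$-net in the $\ell_1$ norm with at most $(1+2M)^{2^L}$ points. Let $\mathcal F$ consist of $\lceil p^{-1}2^L\log(1+2M)\rceil+1$ independent copies of $\mathbf f$, so that $\log|\mathcal F|\lesssim L$. By a union bound, with positive probability every net point has $\mathbf f^{\mathsf T}\mathbf z>2$ for some $\mathbf f\in\mathcal F$.

For such an $\mathcal F$, every boundary point has $\mathbf f^{\mathsf T}\mathbf z>1$ for some $\mathbf f\in\mathcal F$. By scaling, so does every point outside $8\mathcal D$. ∎

## Appendix B: Proof of Lemma 2

For real $\alpha,\beta$, we have $\big||\alpha-\beta|-|\alpha+\beta|\big|=2\min\{|\alpha|,|\beta|\}$. Thus $\big||x_k|-|y_u|\big|=2d_k$ for each slot $k$ of $u$, and (a) follows from the triangle inequality.

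If $\mathbf t$ is uniform on $[b]^L$, a given state or slot of depth $j$ agrees with $\mathbf t$ with probability $b^{-j}$. By (7), each weighted sum in (b)–(d) is therefore an average over $\mathbf t$ of an unweighted sum over words. Fix $\mathbf t$. By Lemma 1,
$$
\mathbf y^{\mathbf t}=16(\mathbf z'+\mathbf z''),\qquad\|\mathbf z'\|_1\le1,\qquad\sum_wz''(w)^2\le1 .
$$
Hence $|y^{\mathbf t}(w)|\le32$ and $\sum_\omega(y^{\mathbf t}_\omega)^2\le32^2$, which proves (b).

Let $\mu(w)=\sum_{\omega\succeq w}|z'_\omega|$. For a word $w$ of length less than $L$,
$$
\min_\pm\,y^{\mathbf t}(w\pm)^2\lesssim\mu(w+)\mu(w-)+z''(w+)^2+z''(w-)^2 .
$$
The terms $2\mu(w+)\mu(w-)=\mu(w)^2-\mu(w+)^2-\mu(w-)^2$ telescope, and their sum is at most $1$. This proves (c).

Finally,
$$
\min\{y^{\mathbf t}(w)^2,L^{-2}\}\lesssim\mu(w)/L+z''(w)^2 .
$$
The sum of $\mu(w)$ over the words of any one length is at most $1$, so $\sum^*_u\min\{y_u^2,L^{-2}\}\lesssim1$. Together with (a) and (c), this proves (d). ∎
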